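# Regression Discontinuity Designs Under Interference with Summarized Neighbor Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression discontinuity design with interference, the effect of $s$ additional treated neighbors is defined on a boundary of codimension $s$, and its optimal convergence rate worsens with $s$. We ask what changes when outcomes depend on the $k$ neighbors' scores only through their first $r$ moments. We show that the two exposure levels overlap conditional on these moments if and only if $r\le k-s$. We then find the minimax exponent for every number of neighbors, number of moments, pair of exposure levels and degree of smoothness. If $r>k-s$, the restriction does not improve the rate at all. If $r\le k-s$, it gains a power of the sample size, determined by how often neighbors' scores nearly coincide or approach the ends of their ranges. The parametric rate is attainable at every baseline exposure exactly when $k>2s$ for $r=1$, and exactly when $k>(r+1)s+1$ for $r\ge2$.

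**Keywords:** Causal inference, regression discontinuity, interference, overlap, minimax rates, power sums.

## 1 Introduction

A regression discontinuity design (RDD) compares units whose scores lie on opposite sides of an eligibility cutoff (Hahn et al., 2001). Many programs assigned in this way also affect people who are not enrolled. A cash transfer that keeps one child in school, for example, can change the attendance of classmates (Lalive and Cattaneo, 2009).

Dal Torrione, Arduini and Forastiere (2024), henceforth DAF, show how to study such spillovers. A unit's exposure is a function of its neighbors' scores, so two exposure levels can be compared where their score regions meet. If the levels differ by $s$ treated neighbors, this boundary fixes $s$ scores at the cutoff. DAF's local linear estimator then converges at rate $n^{-2/(4+s)}$. Chen and Gao (2026) prove that $n^{-\beta/(2\beta+s)}$ is the minimax rate for integrating a $\beta$-smooth regression function over a submanifold of codimension $s$. Faster estimation therefore requires structure.

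The usual structure in work on peer effects is that neighbors' characteristics enter through a few summaries, such as their mean and variance (Manski, 1993; Forastiere et al., 2021). DAF mention this option in their conclusion and caution that the summaries must be correctly chosen. Even correct summaries raise a further question. The summaries and the exposure are computed from the same scores, so the former may determine the latter. *How many moments of the neighbors' scores can be controlled for before this happens, and what is gained by controlling for fewer?*

This paper answers both parts. With $k$ neighbors, the two exposure levels overlap given $r$ moments exactly when $r\le k-s$. This threshold is the number of neighbors' scores that the boundary leaves free. The minimax rate for the boundary effect is
$$
n^{-\min\left\{\frac12,\ \frac{\beta+a}{2\beta+a+s}\right\}},
$$
where $a\ge0$ is an explicit rational number depending on $k$, $r$ and the two exposure levels. The upper and lower bounds match up to constants when $a=0$ or $a>s$, and up to logarithms otherwise.

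There are three regimes. When $r>k-s$, we have $a=0$ and the full cost of codimension remains. In particular, comparing all treated neighbors with none is as hard when only the mean score matters as when all $k$ scores matter. When $0<a\le s$, the rate improves but is not parametric. When $a>s$, an effect defined on a set of measure zero is estimable at rate $n^{-1/2}$, with no parametric model for the outcome. For fixed $r$ and $s$, this holds for all sufficiently large interference sets.

The closest statistical work concerns weak overlap. Khan and Tamer (2010) show that it can rule out root-$n$ estimation. Mou et al. (2023) obtain minimax rates of the same general shape as ours when the propensity score vanishes at a prescribed order, and Dorn (2025) studies inference under a prescribed propensity tail. Here the cutoff rule and the summary determine the degree of overlap, and our main task is to compute it. Within the RDD literature, Angrist and Rokkanen (2015) extrapolate using auxiliary covariates, and Auerbach et al. (2024) study linear-in-means spillovers among units with similar scores. We use neither auxiliary covariates nor linearity.

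Our estimator is a minimax linear estimator (Donoho, 1994; Imbens and Wager, 2019), analyzed by comparison with oracle weights as in Hirshberg and Wager (2021). The geometry of power sums has been studied by Steinig (1971), Arnold (1986) and Kostov (1989). Akinshin et al. (2021) quantify the instability of moment equations with nearly colliding nodes. To our knowledge, the overlap threshold, the exponent $a$ and the matching volume bounds behind it are new.

Section 2 gives a motivating example and Section 3 the framework. Sections 4 and 5 treat identification and estimation. Section 6 considers other summaries, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Motivating Application

DAF analyze PROGRESA, where a household poverty index determines eligibility and a child's peers share a village, grade and gender. Their contrasts between exposure levels use children with one to four peers. In their simulations, mean outcomes depend on peers' scores only through the average score, which is our case $r=1$.

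Consider a child with two peers and cutoff zero. Peer scores $(0.2,-0.6)$ and $(-0.1,-0.3)$ have the same average but give one and zero treated peers. If only the average matters, the two configurations are comparable although no score is at the cutoff. No such comparison exists between two treated peers and none, because the average is positive in one case and negative in the other.

## 3 Framework

### 3.1 Interference and Effective Treatment Boundaries

We observe $n$ units of a fixed network, each with an interference set $\mathcal S_i$ of size $k$. They may form one stratum of a larger network. Scores lie in $[-1,1]$, treatment is $D_i=\mathbb 1(X_i\ge0)$, and exposure is $G_i=\sum_{j\in\mathcal S_i}D_j$. Since $k$ is fixed, this also covers the fraction of treated neighbors. The observed outcome is $Y_i=Y_i(D_i,G_i)$. Write $Z_i=(X_i,\mathbf X_{\mathcal S_i})$ and $m_{d,g}(z)=\mathbb E[Y_i(d,g)\mid Z_i=z]$.

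Fix an own treatment $d$, with score interval $\mathcal X_d$, and levels $0\le g'<g\le k$. We call $(d,g)$ *arm* $+$ and $(d,g')$ *arm* $-$. Set
$$
s=g-g',\qquad q_+=g',\qquad q_-=k-g,\qquad q=q_++q_-=k-s.
$$
On each boundary piece of minimal codimension, $s$ neighbors are at the cutoff, $q_+$ are above it and $q_-$ are below it. After relabeling, the free scores $y$ range over
$$
\mathcal B=(-1,0)^{q_-}\times(0,1)^{q_+}.
$$
If $q=0$, then $\mathcal B$ is a single point of unit mass.

### 3.2 Data Generating Process

Fix a constant $M\ge1$.

**Assumption 1 (Design).** The $Z_i$ have a common density $f:[-1,1]^{k+1}\to[1/M,M]$ and a dependency graph with degrees at most $M$. Given all scores, the errors $\epsilon_i=Y_i-m_{D_i,G_i}(Z_i)$ have mean zero and a covariance matrix with eigenvalues at most $M$.

For a vector $x$ of any length, define the power sums
$$
T(x)=\Big(\sum_jx_j,\ \sum_jx_j^2,\ \dots,\ \sum_jx_j^r\Big),\qquad r\ge1.
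$$
Scores at the cutoff contribute nothing to $T$. Let $V_i=(X_i,T(\mathbf X_{\mathcal S_i}))$.

**Assumption 2 (Moment summary).** For bounded measurable functions $\psi_+$ and $\psi_-$,
$$
m_{d,g}(x_0,x)=\psi_+(x_0,T(x)),\qquad m_{d,g'}(x_0,x)=\psi_-(x_0,T(x)).
$$

Assumption 2 implies mean unconfoundedness given $V_i$. It imposes no relation between $\psi_+$ and $\psi_-$.

### 3.3 Causal Estimand

Let $w:\mathcal X_d\times\mathcal B\to[1/M,M]$ be a probability density. Let $\nu$ be the law of $(x_0,T(y))$ under $w$, and write $\nu\psi=\int\psi\,d\nu$. The estimand is
$$
\tau=\nu\psi_+-\nu\psi_-.
$$
DAF's boundary indirect effect is the case where $f$ is continuous and $w$ is its restriction to the boundary, summed over pieces and normalized. Our results also allow weights chosen by the researcher.

## 4 Identification

Let $P_\sigma$ be the law of $V_i$ in arm $\sigma\in\{+,-\}$.

**Theorem 1 (Overlap).** *Suppose Assumptions 1 and 2 hold.*

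*(i) If $r\le k-s$, then $\nu\ll P_+$ and $\nu\ll P_-$.*

*(ii) If $r>k-s$, then $P_+$, $P_-$ and $\nu$ are pairwise mutually singular.*

*Proof.* See Supplementary Material S.3.

In case (i), given $w$, the effect $\tau$ is identified without continuity of the outcome regressions. Moreover, $P_+$ and $P_-$ are not mutually singular, so the conditional effect $\psi_+-\psi_-$ is identified for a positive share of the population. In case (ii), the summary reveals which of the two arms a unit belongs to, and identification again rests on continuity.

## 5 Estimation

### 5.1 Balancing Estimator

Let $\ell=\lceil\beta\rceil-1$. Let $\mathcal H^\beta$ contain the functions on $\mathbb R^{r+1}$ whose derivatives of order at most $\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one.

**Assumption 3 (Smoothness).** $\psi_+,\psi_-\in\mathcal H^\beta$.

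**Assumption 4 (Boundary weights).** Either (a) $w$ is known, or (b) the coordinates of $Z_i$ are i.i.d. with an unknown continuous density and $w$ is DAF's boundary density.

Under (a), set $\hat\nu=\nu$. Under (b), take each unit in arm $-$, set the scores of its first $s$ untreated neighbors (by label) to zero, and recompute $V_i$. Let $\hat\nu$ be the empirical law of these vectors, or zero if the arm is empty.

For each arm $\sigma$, let $\hat\gamma^\sigma$ minimize the strictly convex criterion
$$
\sup_{\psi\in\mathcal H^\beta}\Big|\sum_i\gamma_i\psi(V_i)-\hat\nu\psi\Big|^2+\sum_i\gamma_i^2 \tag{1}
$$
over weights that vanish outside that arm. The estimator is $\hat\tau=\sum_i(\hat\gamma_i^+-\hat\gamma_i^-)Y_i$. It uses neither a bandwidth nor an estimate of $f$.

### 5.2 Asymptotic Theory

For integers $m\ge0$ and $e\ge1$, define
$$
\alpha(m,0)=m,\qquad \alpha(m,e)=\max\Big\{0,\ \min\Big\{\frac{m-e}{2},\ \frac{m-1}{e+1}\Big\}\Big\}.
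$$
The *overlap exponent* is
$$
a=\min_{e_++e_-=r-1}\Big\{\alpha(q_+,e_+)+\alpha(q_-,e_-)+\tfrac12\,\mathbb 1\big(e_+=e_-=1,\ q_+\ge2,\ q_-\ge2\big)\Big\}, \tag{2}
$$
where $e_\pm$ are nonnegative integers. The last term can be nonzero only when $r=3$. Put
$$
\kappa=\min\Big\{\frac12,\ \frac{\beta+a}{2\beta+a+s}\Big\}.
$$
Constants $c,C>0$ depend only on $(k,r,\beta,M)$, and $n$ is taken sufficiently large.

**Theorem 2 (Upper bound).** *Under Assumptions 1–4 with $2\beta>r+1$,*
$$
\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}\le Cn^{-\kappa}(\log n)^C.
$$
*The logarithm can be omitted if $a=0$ or $a>s$. If $f$ and $w$ are known, an explicit weighting estimator satisfies the same bounds for every $\beta>0$.*

*Proof.* See Supplementary Material S.4.

**Theorem 3 (Lower bound).** *Fix any network, score distribution and $w$ as in Section 3, all known. Let the errors be i.i.d. $N(0,1)$ and independent of the scores. For every $\beta>0$,*
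$$
\inf_{\tilde\tau}\ \sup_{\psi_\pm\in\mathcal H^\beta}\{\mathbb E(\tilde\tau-\tau)^2\}^{1/2}\ge cn^{-\kappa}.
$$
*If $a=s$, the right side can be replaced by $c\sqrt{(\log n)/n}$.*

*Proof.* See Supplementary Material S.5.

To interpret $a$, move the $s$ cutoff scores a distance $h$ into one arm and try to restore $T$ by adjusting the free scores. Where this succeeds, the move introduces no bias. It fails on a part of the boundary with mass about $h^a$. The bias is therefore $h^{\beta+a}$ and the variance is $h^{a-s}/n$. For $r=1$, failure requires every free score to be near an end of its range, so $a=q$. With more moments, failure also occurs when free scores bunch together.

**Corollary 1.** *In the setting of Theorem 3:*

*(i) If $r>k-s$, the minimax rate is exactly $n^{-\beta/(2\beta+s)}$. If $r\le k-s$, it is faster by a power of $n$.*

*(ii) The rate $n^{-1/2}$ is attainable if and only if $a>s$.*

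*(iii) Given $s$, the rate $n^{-1/2}$ is attainable at every baseline $g'$ if and only if $k>2s$ when $r=1$, and if and only if $k>(r+1)s+1$ when $r\ge2$.*

*Proof.* See Supplementary Material S.6.

Table 1 illustrates the result for the largest peer groups in DAF's exposure contrasts. Its last column equals DAF's exponent $2/(4+s)$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $s=1$ | 1/2 | 1/2* | 5/11 | 2/5 |
| $s=2$ | 1/2* | 5/13 | 1/3 | 1/3 |
| $s=3$ | 3/8 | 2/7 | 2/7 | 2/7 |
| $s=4$ | 1/4 | 1/4 | 1/4 | 1/4 |

*Table 1: The exponent $\kappa$ for $s$ treated peers versus none, with $k=4$ and $\beta=2$. A star marks an unavoidable logarithmic loss.*

## 6 Other Summaries

Now replace $T$ by $T_\varphi(x)=\sum_j\varphi(x_j)$. The parametric regime extends beyond moments.

**Proposition 1 (Analytic summaries).** *Let $\varphi$ be a known $\mathbb R^r$-valued function, real analytic near $[-1,1]$, such that the components of $\varphi'$ are linearly independent. There is a constant $C_\varphi$ such that, whenever $k\ge C_\varphi s$, the estimators of Theorem 2 built from $T_\varphi$ converge at rate $n^{-1/2}$ under the corresponding assumptions.*

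Knowing only that some scalar summary exists is not enough.

**Proposition 2 (Unknown summaries).** *In the setting of Theorem 3, let $m_{d,g'}=0$ and $m_{d,g}=\psi\circ T_\varphi$, where $\psi,\varphi:\mathbb R\to[0,1]$ are unknown 1-Lipschitz functions. For every $k\ge s$, the minimax root mean squared error for the boundary effect is at least $cn^{-1/(2+s)}$.*

*Proofs.* See Supplementary Material S.6.

The bound in Proposition 2 is the rate for an unrestricted Lipschitz regression.

## 7 Conclusions

Without restrictions on the outcome, the difficulty of a boundary effect depends on how many scores are fixed at the cutoff. With a moment summary, it also depends on how many remain free. With fewer than $r$ free scores, the summary does not improve the rate. With more than $rs+1$, it gives the parametric rate.

Several limitations remain. We have not determined the power of the logarithm when $0<a\le s$. We keep $k$ fixed, bound the score density away from zero, and use stronger dependence conditions than DAF. For unknown dependent score distributions we cover specified boundary weights only, since estimating DAF's weights is then itself a problem of codimension $s$. Finally, the gains require Assumption 2 to hold.

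---

# Supplementary Material

## S.1 Appendix Roadmap and Notation

Section S.2 moves boundary mass into each arm without changing $T$, and bounds the mass that cannot be moved. Sections S.3–S.5 prove Theorems 1–3. Section S.6 proves the remaining statements.

We write $|E|$ for Lebesgue measure and $\Delta(y)=\prod_{i<j}|y_i-y_j|$. The notation $A\lesssim B$ means $A\le CB$, and $A\lessapprox B$ means $A\le CB\log^C(3/h)$. Up to relabeling and null sets, the neighbors' scores in arm $\sigma$ lie in
$$
R_\sigma=(-1,0)^{q_-}\times\{u:\sigma u\in(0,1)^s\}\times(0,1)^{q_+}.
$$
We write its points as $(u,y)$ with $y\in\mathcal B$, so that $T(u,y)=T(u)+T(y)$. Two integrable functions, each on $\mathcal B$ or on $R_\sigma$, *match* if the measures they define have the same image under $T$.

We use the elementary bound
$$
\Big|\Big\{t\in[0,2]^j:\prod_it_i\le\eta\Big\}\Big|\lesssim\eta\log^{j-1}(3/\eta),\qquad 0<\eta\le1. \tag{S1}
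$$

## S.2 Transport and Volume Bounds

In this section we ignore the null set of $y$ with tied coordinates. For a finite set $A\subset(0,1)$ and $t\in(0,1)$, let
$$
\Lambda(t,A)=\operatorname{dist}(t,A\cup\{0,1\})\prod_{z\in A}|t-z|,\qquad \varrho(A)=\min_{t\in A}\Lambda(t,A\setminus\{t\}),
$$
with $\varrho(\emptyset)=1$. For $y\in(0,1)^m$, let $\rho_j(y)$ be the maximum of $\varrho$ over sets of $j$ coordinates, and zero if $j>m$.

For $y\in\mathcal B$, let $y^+$ and $y^-$ collect the absolute values of its positive and negative coordinates. Define
$$
\rho(y)=\max_{0\le j\le r}\min\{\rho_j(y^+),\rho_{r-j}(y^-)\}.
$$
Then $\rho>0$ almost everywhere if $r\le q$, and $\rho\equiv0$ if $r>q$.

**Lemma S1 (Transport).** *Let $0<\delta\le1$, and let $v\ge0$ be bounded on $\mathcal B$ and vanish outside $\{\rho\ge\delta\}$. For each $\sigma$, there is a matching $\tilde v\ge0$ on $R_\sigma$ with*
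$$
\|\tilde v\|_2^2\lesssim\delta^{-s}\|v\|_\infty\|v\|_1.
$$

*Proof.* Split $v$ into finitely many parts. We may then assume that one set $I$ of $r$ indices satisfies, wherever $v>0$,
$$
b_i\prod_{j\in I\setminus\{i\}:\ y_iy_j>0}|y_i-y_j|\ge\delta\qquad(i\in I), \tag{S2}
$$
where $b_i$ is the distance from $y_i$ to $\{-1,0,1\}\cup\{y_j:j\in I\setminus\{i\}\}$. In particular, $\delta\le b_i\le|y_i|$.

Let $c_0=1/(s4^{r+1})$ and fix $u$ with $\sigma u\in(0,c_0\delta)^s$. Keeping the coordinates outside $I$ fixed, solve
$$
\dot z_i(\theta)=-\sum_{l=1}^su_l\,L_i(\theta u_l)\quad(i\in I),\qquad z(0)=y.
$$
Here $L_i(t)=\prod_{j\in I\setminus\{i\}}(t-z_j)/(z_i-z_j)$ is the Lagrange polynomial at the current nodes.

As long as $|z_i-y_i|\le b_i/4$ for all $i\in I$, we have
$$
\tfrac12|y_i-y_j|\le|z_i-z_j|\le\tfrac32|y_i-y_j|,\qquad|\theta u_l-z_j|\le2|y_j|.
$$
If $y_i$ and $y_j$ have opposite signs, then $|y_j|\le|y_i-y_j|$. Hence (S2) gives $|L_i(\theta u_l)|\le4^{r-1}b_i/\delta$, so $|\dot z_i|\le b_i/16$. The solution therefore exists on $[0,1]$, stays in $\mathcal B$, and preserves the order of the coordinates in $I$.

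For a polynomial $P$ of degree at most $r$, Lagrange interpolation reproduces $P'$. Thus
$$
\frac{d}{d\theta}\Big[\sum_lP(\theta u_l)+\sum_{i\in I}P(z_i)\Big]=\sum_lu_l\Big[P'(\theta u_l)-\sum_{i\in I}L_i(\theta u_l)P'(z_i)\Big]=0.
$$
So $\Phi_u(y)=z(1)$ satisfies $T(u,\Phi_u(y))=T(y)$.

The smooth map $\Phi_u$ is injective, because $r$ power sums determine $r$ numbers up to order and the order is preserved. The absolute Jacobian of $y_I\mapsto T(y_I)$ is $r!\,\Delta(y_I)$. That of $\Phi_u$ is therefore $\Delta(y_I)/\Delta(z_I)\ge c$.

Give $u$ the uniform distribution on its cube and $y$ the density $v$. Let $\tilde v$ be the density of $(u,\Phi_u(y))$. It matches $v$, has integral $\|v\|_1$, and is bounded by $C\delta^{-s}\|v\|_\infty$. ∎

**Lemma S2 (One side of the cutoff).** *For $m,e\ge0$ and $0<h<1$,*
$$
|\{y\in(0,1)^m:\rho_{e+1}(y)\le h\}|\lessapprox h^{\alpha(m,e)}.
$$

*Proof.* The claim is trivial if $m\le e$. If $e=0$, every coordinate is within $h$ of $\{0,1\}$, and the claim follows. Assume $m>e\ge1$.

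Let $\Pi(A)$ be $\Delta(A)$ times the product of the lengths of the intervals into which $A$ divides $(0,1)$. Inserting one point gives
$$
\tfrac12\Lambda(t,A)\le\frac{\Pi(A\cup\{t\})}{\Pi(A)}\le\Lambda(t,A).
$$
Let $J$ maximize $\Pi$ among sets of $e$ coordinates of $y$. Take another coordinate $t$ and put $A=J\cup\{t\}$. For each $z\in A$,
$$
\Lambda(t,J)\le\frac{2\Pi(A)}{\Pi(J)}\le\frac{2\Pi(A)}{\Pi(A\setminus\{z\})}\le2\Lambda(z,A\setminus\{z\}).
$$
Consequently, $\rho_{e+1}(y)\le h$ implies
$$
\Lambda(t,J)\le2h\quad\text{for every coordinate }t\notin J. \tag{S3}
$$
Put $p=m-e$ and $L(J)=|\{t:\Lambda(t,J)\le2h\}|$. The volume in question is at most $\binom me\int L(J)^p\,dJ$.

Suppose $L(J)>2(e+2)\lambda$. Then some $t$ at distance at least $\lambda$ from $J\cup\{0,1\}$ has $\Lambda(t,J)\le2h$. This forces $\lambda^{e+1}\le2h$, so
$$
L(J)\lesssim h^{1/(e+1)}\quad\text{for all }J. \tag{S4}
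$$
Let $z$ be the point of $J$ nearest to $t$. Since $|z-z'|\le2|t-z'|$ for $z'\in J$, we also have
$$
\prod_{z'\in J\setminus\{z\}}|z-z'|\le2^eh/\lambda^2.
$$
For $\lambda\ge\sqrt h$, the set of such $J$ has volume $\lessapprox h/\lambda^2$. This follows from (S1) if $e\ge2$, and from $\lambda^2\le2h$ if $e=1$. Integrating the tail,
$$
\int L(J)^p\,dJ\lessapprox h^{p/2}+h\int_{\sqrt h}^{(2h)^{1/(e+1)}}\lambda^{p-3}\,d\lambda\lessapprox h^{(m-e)/2}+h^{(m-1)/(e+1)}.\qquad∎
$$

When $r=3$ and $q_\pm\ge2$, a positive pair and a negative pair can be spread apart simultaneously without changing $T$. This accounts for the last term in (2). For a set $I$ of two positive and two negative coordinates, let $W_I(t)=\prod_{i\in I}(t-y_i)$. Define
$$
\omega(y)=\max_I\min\{W_I(-1),W_I(0),W_I(1)\}.
$$
In all other cases set $\omega=0$. Let $\rho^*=\max\{\rho,\omega\}\le1$.

**Lemma S3 (Spreading two pairs).** *Let $r=3$, $q_\pm\ge2$ and $j\ge1$. Suppose $0\le v\le M$ vanishes unless $\omega\ge\delta$ and all coordinates are at least $2^{-j}$ apart. Then $v$ matches some $v'\ge0$ on $\mathcal B$ that vanishes outside $\{\rho\ge c\delta\}$ and satisfies $\|v'\|_\infty\lesssim j$.*

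*Proof.* After splitting $v$ and relabeling, assume $y_4<y_3<0<y_2<y_1$ and that $W(t)=\prod_{i\le4}(t-y_i)$ is at least $\delta$ at $-1,0,1$. Draw $\theta$ uniformly from $[\delta/4,\delta/2]$.

The polynomial $W-\theta$ is at least $\delta/2$ at $-1,0,1$ and at most $-\delta/4$ at each $y_i$. It therefore has roots
$$
-1<z_4<y_4<y_3<z_3<0<z_2<y_2<y_1<z_1<1.
$$
Replace these four $y_i$ by the $z_i$, and let $v'$ be the resulting density. Only the constant coefficient has changed, so Newton's identities show that $T$ is preserved.

Put $\zeta=z_1-z_2$ and $\eta=\min\{z_2,1-z_1\}$. The value of $W-\theta$ at $y_1$ gives $\zeta^2\gtrsim\delta$. Its values at $0$ and $1$ give $\eta(\eta+\zeta)\gtrsim\delta$. Hence
$$
\varrho(\{z_1,z_2\})=\zeta\min\{\zeta,\eta\}\gtrsim\delta.
$$
Its values at $-1$ and $0$ give $\varrho(\{|z_3|\})\gtrsim\delta$. Thus $\rho(z)\gtrsim\delta$.

The map from roots to coefficients has absolute Jacobian $\Delta$. For fixed $\theta$, the image density at $z$ is therefore $v(y)\Delta(z)/\Delta(y)$. Moreover, $\Delta(y_1,\dots,y_4)^2=4^4\prod_\xi|W(\xi)|$, where $\xi$ ranges over the three critical points. These points are shared by $W$ and $W-\theta$.

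Subtracting $\theta$ lowers the local maximum, which stays positive. Let $-\mu_1$ and $-\mu_2$ be the two local minimum values of $W$. Then
$$
\frac{\Delta(z)}{\Delta(y)}\le\prod_{l=1}^2\Big(1+\frac\theta{\mu_l}\Big)^{1/2}\le1+\frac\delta{\mu_1}+\frac\delta{\mu_2}.
$$
Evaluating $W$ at the midpoint of each pair shows that $\mu_l\ge2^{-4(j+1)}$ wherever $v>0$. Also $\mu_l\le16$. For fixed $z$, the sum $\mu_l+\theta$ does not depend on $\theta$. Averaging over $\theta$ therefore gives
$$
v'(z)\lesssim1+\int_{2^{-4(j+1)}}^{16}\frac{d\mu}\mu\lesssim j.\qquad∎
$$

**Lemma S4 (Volume).** *For $0<h\le1$, $|\{\rho^*\le h\}|\lessapprox h^a$.*

*Proof.* Assume $h<1$ and $\rho^*(y)\le h$. Let $e_+$ be the largest $j\le r$ with $\rho_j(y^+)>h$. Then $e_+\le r-1$. With $e_-=r-1-e_+$, we have
$$
\rho_{e_++1}(y^+)\le h,\qquad\rho_{e_-+1}(y^-)\le h.
$$
By Lemma S2, this event has volume $\lessapprox h^{\alpha(q_+,e_+)+\alpha(q_-,e_-)}$. This suffices unless $e_+=e_-=1$ and $q_\pm\ge2$. In that case we need the bound $h^{(q-1)/2}$.

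On each side, (S3) holds with $J$ a single coordinate, whose signed value we call $z_\pm$. Select one more coordinate $t_\pm$ on each side. By (S4), the other $q-4$ coordinates contribute a factor $\lesssim h^{(q-4)/2}$. It remains to show that the possible values of $(z_+,t_+,z_-,t_-)$ have volume $\lessapprox h^{3/2}$.

Suppose $|t_+-z_+|>\sqrt{2h}$. Then (S3) gives $\operatorname{dist}(t_+,\{0,1\})\,|t_+-z_+|\le2h$. By (S1), this pair ranges over an area $\lessapprox h$. By (S4), the negative pair ranges over an area $\lesssim\sqrt h$. The case $|t_--z_-|>\sqrt{2h}$ is symmetric.

Otherwise both gaps are at most $\sqrt{2h}$, so $(t_+,t_-)$ contributes a factor $\lesssim h$. Since $\omega\le h$, some $b\in\{-1,0,1\}$ satisfies
$$
|b-z_+|\,|b-t_+|\,|b-z_-|\,|b-t_-|\le h.
$$
Either one of $|b-z_\pm|$ is at most $2\sqrt{2h}$, or $|b-t_\pm|\ge|b-z_\pm|/2$ on both sides. In both cases $|b-z_+|\,|b-z_-|\lesssim\sqrt h$. By (S1), the pair $(z_+,z_-)$ ranges over an area $\lessapprox\sqrt h$. ∎

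## S.3 Identification

The next lemma is a classical sign-change argument; compare Steinig (1971).

**Lemma S5.** *If $x\ne x'$ are nondecreasing vectors with $T(x)=T(x')$, then the sequence $(x_j-x_j')_j$ has at least $r$ sign changes, ignoring zeros.*

*Proof.* Let $U_j$ be the open interval between $x'_j$ and $x_j$. If $j<l$ and the two differences have opposite signs, then $U_j$ lies to the left of $U_l$, because both vectors are sorted.

Suppose there are at most $r-1$ sign changes. Placing one root between each two consecutive blocks of constant sign gives a polynomial $Q$ of degree at most $r-1$ that has the sign of $x_j-x_j'$ on $U_j$. Then $\sum_j\int_{x_j'}^{x_j}Q>0$. But $T(x)=T(x')$ forces this sum to vanish. ∎

*Proof of Theorem 1.* (i) Since $\rho>0$ almost everywhere, $w(x_0,\cdot)$ splits over the sets $\{2^{-j}<\rho\le2^{1-j}\}$. Apply Lemma S1 to each part, holding $x_0$ fixed, and sum. This gives a density on $\mathcal X_d\times R_\sigma$ under which $(x_0,T)$ has law $\nu$. As $f$ is positive, $\nu\ll P_\sigma$.

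(ii) Take sorted vectors from two of the three sets $R_+$, $R_-$ and $\{(0,y):y\in\mathcal B\}$. Their $s$ middle differences are nonzero and share a sign, so there are at most $q<r$ sign changes. By Lemma S5, the three sets have disjoint images under $T$. ∎

## S.4 Upper Bound

**Lemma S6 (Oracle weights).** *For each $\sigma$ and dyadic $h<1$, there is a function $K_h$ on $\mathcal X_d\times R_\sigma$ such that*
$$
\sup_{\psi\in\mathcal H^\beta}\Big|\int K_h\,\psi(x_0,T)-\nu\psi\Big|\lessapprox h^{\beta+a},\qquad
\|K_h\|_2\lesssim\sum_{\delta}\delta^{(a-s)/2}\log^C(3/\delta),
$$
*where $\delta$ ranges over dyadic numbers in $[h,1)$. If $a=0$, the two bounds can be replaced by $Ch^\beta$ and $Ch^{-s/2}$.*

*Proof.* Hold $x_0$ fixed. Partition $\mathcal B$ into $E_*=\{\rho^*\le h\}$ and the sets $E_\delta=\{\delta<\rho^*\le2\delta\}$.

On $E_\delta\cap\{\rho>\delta\}$, apply Lemma S1 to $w$. The matching function has norm $\lesssim(\delta^{-s}|E_\delta|)^{1/2}$.

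On the rest of $E_\delta$ we have $\omega>\delta$. Split this set according to whether the smallest gap between coordinates lies in $[2^{-j},2^{1-j})$, for $j\ge1$. The $j$th part has volume $\lesssim2^{-j}$. Applying Lemma S3 and then Lemma S1 to each part gives total norm at most
$$
C\sum_{j\ge1}\big(j\,\delta^{-s}\min\{|E_\delta|,2^{-j}\}\big)^{1/2}\lesssim\delta^{(a-s)/2}\log^C(3/\delta).
$$
Here we used Lemma S4 and split the sum at $j=a\log_2(1/\delta)$. All these functions match the corresponding parts of $w$, so they contribute no bias.

On $E_*$, take a bounded kernel $H$ on $(0,1)$ with integral one and vanishing moments of orders $1,\dots,\ell$. Use the function
$$
w(x_0,y)\,\mathbb 1(y\in E_*)\prod_{l=1}^sh^{-1}H(\sigma u_l/h).
$$
The map $u\mapsto\psi(x_0,T(u)+T(y))$ has bounded $\beta$-Hölder norm on $[-1,1]^s$. Taylor's theorem bounds the bias by $Ch^\beta|E_*|$. The squared norm is at most $Ch^{-s}|E_*|$.

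Add the parts and apply Lemma S4. Finally, $a=0$ holds exactly when $q<r$. In that case $E_*=\mathcal B$, and only the kernel term is present. ∎

*Proof of Theorem 2.* Take $h\asymp n^{-1/(2\beta+a+s)}$, and let $\gamma^*=K_h/f$, extended by zero. Let $B$ be the supremum in Lemma S6 and put
$$
\mathcal R^2=B^2+(1+\|K_h\|_2^2)/n.
$$
If $a\le s$, then $\mathcal R\lessapprox h^{\beta+a}\asymp n^{-\kappa}$, with no logarithm when $a=0$. If $a>s$, then $\|K_h\|_2$ is bounded and $B=o(n^{-1/2})$. It therefore suffices to bound the mean squared error in each arm by $C\mathcal R^2$.

*Known $f$ and $w$.* The estimator $n^{-1}\sum_i\gamma^*(Z_i)Y_i$ has bias at most $B$. By Assumption 1, its variance is at most $C\|K_h\|_2^2/n$.

*A maximal inequality.* On a bounded box, $\mathcal H^\beta$ has sup-norm metric entropy at most $C\varepsilon^{-(r+1)/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). If $2\beta>r+1$, a class $\gamma\cdot\mathcal H^\beta$ therefore has a bounded uniform entropy integral relative to the envelope $|\gamma|$. For i.i.d. observations, their Theorem 2.14.1 bounds the $L^2$ norm of the empirical process supremum by a constant times this integral times the $L^2$ norm of the envelope.

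Color the dependency graph with at most $M+1$ colors and apply this bound within each color class. For any square-integrable $\gamma$,
$$
\mathbb E\sup_{\psi\in\mathcal H^\beta}\Big|\frac1n\sum_i\gamma(Z_i)\psi(V_i)-\mathbb E[\gamma(Z_1)\psi(V_1)]\Big|^2\lesssim\frac{\mathbb E\gamma(Z_1)^2}n. \tag{S5}
$$
The same bound holds for the recomputed vectors that define $\hat\nu$.

*Estimated boundary weights.* Under Assumption 4(b), each recomputed vector has law $\nu$ given arm $-$. Let $\pi\ge c$ be the probability of this arm and $\hat\pi$ its sample frequency. Then
$$
\pi(\hat\nu-\nu)\psi=(\hat\pi\hat\nu\psi-\pi\nu\psi)+(\pi-\hat\pi)\hat\nu\psi.
$$
So (S5) gives $\mathbb E\sup_\psi|(\hat\nu-\nu)\psi|^2\lesssim1/n$. This is trivial under Assumption 4(a).

*Conclusion.* The weights $\gamma^*(Z_i)/n$ are feasible in (1). By Lemma S6, (S5) and the last bound, their expected criterion is at most $C\mathcal R^2$. The same is then true of the minimizer $\hat\gamma^\sigma$. Its error is
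$$
\Big(\sum_i\hat\gamma^\sigma_i\psi_\sigma(V_i)-\hat\nu\psi_\sigma\Big)+(\hat\nu-\nu)\psi_\sigma+\sum_i\hat\gamma^\sigma_i\epsilon_i.
$$
The weights depend only on the scores, so the last term has conditional second moment at most $M\sum_i(\hat\gamma_i^\sigma)^2$. The mean squared error is thus at most $C\mathcal R^2$. ∎

## S.5 Lower Bound

### A reference configuration

Fix $(e_+,e_-)$ attaining (2). We place the free scores at *sites*, and give each site an integer *order*. A site of order $e$ holding $m$ scores has *cost* $(m-1)/(e+1)$ if it is interior, and $m/(e+1)$ if it is one of the endpoints $-1,0,1$.

Given $\sigma$, arrange the positive scores as follows, with $(m,e)=(q_+,e_+)$.

1. If $m\le e$, use $m$ distinct interior sites of order one, with one score each.
2. If $m>e=0$, put all scores at one site of order zero. The site is $0$ if $\sigma=+$, and $1$ if $\sigma=-$.
3. If $e\ge2$ and $m\ge e+2$, put all scores at one interior site of order $e$.
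4. If $e\ge2$ and $m=e+1$, use $e$ interior sites of order one, one of which holds two scores. Counting from zero outward, the double site is the first if $\sigma=-$ and the second if $\sigma=+$.
5. If $m>e=1$, put all scores at one site of order one. The site is interior if $\sigma=-$, and is $1$ if $\sigma=+$.

Arrange the negative scores as the mirror image of this construction for $(q_-,e_-,-\sigma)$. Choose $\sigma=-$ if the positive side is in case 5, and $\sigma=+$ otherwise.

The cost on each side is $\alpha(m,e)$, except that the endpoint variant of case 5 costs $1/2$ more. That variant is used only when both sides are in case 5, and then only once. The total cost is therefore $a$.

Call this sorted configuration $y^*$, and let $x^*=(0,y^*)$. Treat its $s$ middle zeros as a separate endpoint site of order zero, which has cost $s$.

**Lemma S7 (Uniqueness).** *The only sorted $x$ in the closure of $R_\sigma$ with $T(x)=T(x^*)$ is $x^*$.*

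*Proof.* The middle entries of $x-x^*$ have sign $\sigma$ or vanish. Insert an extra sign $\sigma$ there, which cannot reduce the number of sign changes. Within a site, negative differences precede positive ones.

We count sign changes from the inserted sign to the right. There are at most $m$ in case 1, none in case 2, at most two in case 3, and at most one in case 5. In case 4, having $e+1$ changes would require strict alternation. That would give the double site the impossible signs $(+,-)$.

There are thus at most $e_+$ changes to the right and, by symmetry, at most $e_-$ to the left. As $e_++e_-<r$, Lemma S5 gives $x=x^*$. ∎

For a sorted vector, define the *spread* of a site as follows. At an interior site, it is the diameter of the corresponding coordinates. At an endpoint site, it is their largest distance from the endpoint.

Let $A_h$ contain the sorted $y\in\mathcal B$ within distance $\eta$ of $y^*$ such that each site of order $e$ has spread at most $h^{1/(e+1)}$. For fixed small $\eta$ and all small $h$, we have $|A_h|\asymp h^a$.

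**Lemma S8 (Stability).** *For a sufficiently small fixed $\eta$ and all sufficiently small $h$,*
$$
|\{x\in R_\sigma:\operatorname{dist}(T(x),T(A_h))\le2h\}|\lesssim h^{a+s}.
$$

*Proof.* It suffices to consider sorted $x$. Choose $y\in A_h$ with $|T(x)-T(y)|\le3h$, and insert $s$ middle zeros into $y$.

Index the sites by $p$, with orders $e_p$ and coordinate sets $C_p$. At an endpoint site, let $z_p$ be the endpoint. At an interior site, let $z_p$ be one of the coordinates $y_j$, $j\in C_p$. Define
$$
\delta_p=\max_{j\in C_p}|x_j-z_p|,\qquad\mathcal E=h+\sum_p\delta_p^{e_p+1}.
$$
By Lemma S7 and compactness, $\mathcal E\to0$ uniformly as $\eta,h\to0$. The centers of positive order stay separated from all other centers. The polynomials and constants below are therefore bounded uniformly for small $\eta$ and $h$.

Every polynomial $P$ of degree at most $r$ with bounded coefficients satisfies
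$$
\sum_jP(x_j)-\sum_jP(y_j)=O(h). \tag{S6}
$$
Call a site *pinned* if it is an interior site with one score, a site in case 3, or an endpoint site in case 5.

*Pinned sites.* Fix a pinned site $p$. Let $l=2$ in case 3 and $l=1$ otherwise, so that $l\le e_p$. The orders sum to at most $r-1$. Hermite interpolation of $P'$ therefore gives a polynomial $P$ of degree at most $r$ with
$$
P(t)-P(z_{p'})=\mathbb 1(p'=p)(t-z_p)^l+O(|t-z_{p'}|^{e_{p'}+1})
$$
at every site $p'$. By (S6) and the definition of $A_h$,
$$
\Big|\sum_{j\in C_p}(x_j-z_p)^l\Big|\lesssim h^{l/(e_p+1)}+\mathcal E.
$$
At a pinned site the summands have a common sign, so the left side is at least $\delta_p^l$. Since $(e_p+1)/l\ge3/2$,
$$
\delta_p^{e_p+1}\lesssim h+\mathcal E^{3/2}. \tag{S7}
$$

*Other sites.* Take $P'(t)=\pm\prod_p(t-z_p)^{e_p}$, with the sign chosen so that $\sigma P'(0)>0$. Then $P(t)-P(z_p)=O(|t-z_p|^{e_p+1})$ at every site. We claim that at each site that is not pinned,
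$$
P(x_j)-P(z_p)\ge c|x_j-z_p|^{e_p+1}\qquad(j\in C_p).
$$
At the middle site, this holds because $\sigma x_j\ge0$. In case 2 on the positive side, $P'$ has sign $\sigma$ on $[0,1]$ and $\sigma(x_j-z_p)\ge0$. At the double site of case 4 and the interior site of case 5, our placement makes $P'$ change from negative to positive at a simple root. The negative side follows by reflection.

Substituting into (S6) gives
$$
\sum_{p\text{ not pinned}}\delta_p^{e_p+1}\lesssim h+\sum_{p\text{ pinned}}\delta_p^{e_p+1}.
$$
Together with (S7), this yields $\mathcal E\le C(h+\mathcal E^{3/2})$. Since $\mathcal E$ is small, $\mathcal E\lesssim h$.

Each site of $x$ therefore has spread at most $Ch^{1/(e_p+1)}$. The total cost, including the middle site, is $a+s$. Such vectors occupy volume $\lesssim h^{a+s}$. ∎

*Proof of Theorem 3.* Set the regression function to zero outside arm $\sigma$, and compare $\psi_\sigma=0$ with $\psi_\sigma=\psi$. Whatever the dependence among the scores, the Kullback–Leibler divergence is at most $\frac n2\int\psi^2\,dP_\sigma$. If this is bounded, Le Cam's two-point method bounds the minimax root mean squared error below by $c|\nu\psi|$ (Tsybakov, 2009, Theorem 2.2). The constant function $\psi=n^{-1/2}$ gives the bound $cn^{-1/2}$.

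Next, convolve the indicator of the $h$-neighborhood of $T(A_h)$ with a standard mollifier of radius $h$. The result $\chi_h$ takes values in $[0,1]$, equals one on $T(A_h)$, and vanishes beyond distance $2h$ from it. Viewed as constant in $x_0$, it satisfies $ch^\beta\chi_h\in\mathcal H^\beta$. Lemma S8 and the bounds on $f$ and $w$ give
$$
\nu\chi_h\gtrsim h^a,\qquad P_\sigma(\chi_h>0)\lesssim h^{a+s}.
$$
Take $\psi=ch^\beta\chi_h$ with $h=n^{-1/(2\beta+a+s)}$. The divergence is bounded and $\nu\psi\gtrsim h^{\beta+a}$. This proves the first claim.

Finally, let $a=s$. Let $h_1>\dots>h_N$ be the dyadic numbers between $n^{-1/(2\beta+2s)}$ and a small constant, so that $N\asymp\log n$. Take
$$
\psi=c\,(nN)^{-1/2}\sum_jh_j^{-s}\chi_{h_j}.
$$
Its Hölder norm is at most $Cc\,n^{-1/2}h_N^{-s-\beta}$, which is at most one for small $c$. Moreover,
$$
\int\psi^2\,dP_\sigma\lesssim\frac1{nN}\sum_{j,l}2^{-s|j-l|}\lesssim\frac1n,\qquad\nu\psi\gtrsim\sqrt{N/n}.\qquad∎
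$$

## S.6 Remaining Proofs

*Proof of Corollary 1.* Since $\alpha(m,e)=0$ exactly when $m\le e$, we have $a=0$ exactly when $q\le r-1$. Parts (i) and (ii) then follow from Theorems 2 and 3. For $r=1$, formula (2) gives $a=k-s$, which proves that case of (iii).

For $r\ge2$, let $F(p)=\min\{p/2,\ 1+(p-2)/r\}$ on $[0,\infty)$. This function is increasing and concave with $F(0)=0$, so it is subadditive. For every $e\le r-1$, we have $\alpha(m,e)\ge F(\max\{m-e,0\})$. Hence
$$
a\ge F(\max\{q-r+1,0\})=\alpha(q,r-1),
$$
with equality at $g'=0$.

The right side exceeds $s$ exactly when $q>rs+1$ and $q>2s+r-1$. The first inequality implies the second because $(r-2)(s-1)\ge0$. Substituting $q=k-s$ completes the proof. ∎

*Proof of Proposition 1.* Constants may now depend on $\varphi$. Translating the argument of $\psi_\pm$, assume $\varphi(0)=0$. For $r$ coordinates $y_I$, let
$$
\lambda(y_I)=|\det DT_\varphi(y_I)|\prod_{i\in I}|y_i|(1-y_i^2).
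$$
By linear independence, this is the absolute value of a nonzero analytic function on $[-1,1]^r$. The standard sublevel bound for such functions, a consequence of Weierstrass preparation, gives $|\{\lambda^2\le h\}|\lesssim h^\varepsilon$ for some $\varepsilon=\varepsilon(\varphi)>0$.

Suppose $\lambda(y_I)\ge\sqrt\delta$. Then $\|DT_\varphi(y_I)^{-1}\|\lesssim\delta^{-1/2}$, and each coordinate is at distance $\gtrsim\sqrt\delta$ from $\{-1,0,1\}$. Second derivatives are bounded, so the quantitative inverse function theorem gives a ball of radius $c\sqrt\delta$ about $y_I$ on which $T_\varphi$ is injective, with Jacobian within a factor two of its value at $y_I$. The image of the concentric ball of half that radius contains a ball of radius $c'\delta$ about $T_\varphi(y_I)$.

For $|u|\le c''\delta$, there is thus a unique $z_I$ in the smaller ball with $T_\varphi(u,z_I)=T_\varphi(y_I)$. The map $y_I\mapsto z_I$ has Jacobian at least $1/2$. It is injective, because two preimages would be within $c\sqrt\delta$ of each other and have the same summary.

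Lemma S1 therefore holds with $\rho=\min\{1,\max_I\lambda(y_I)^2\}$. Using $\lfloor q/r\rfloor$ disjoint index sets gives $|\{\rho\le h\}|\lesssim h^{\varepsilon\lfloor q/r\rfloor}$. Section S.4 now applies with $\rho^*=\rho$ and with $\varepsilon\lfloor q/r\rfloor$ in place of $a$. This exponent exceeds $s$ once $k\ge C_\varphi s$. ∎

*Proof of Proposition 2.* Take
$$
\varphi(t)=\max\{h-|t|,0\},\qquad\psi(v)=\min\{h,\ \max\{v-(s-1)h,0\}\}.
$$
The function $\psi\circ T_\varphi$ takes values in $[0,h]$ and equals $h$ on the boundary. It vanishes unless at least $s$ neighbors' scores lie within $h$ of the cutoff, an event of probability at most $Ch^s$. Compared with the zero function, it changes the boundary effect by $h$ at divergence at most $Cnh^{2+s}$. The two-point method with $h=n^{-1/(2+s)}$ gives the claim. ∎
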